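# Reducing Variable Ordering Structures to Fixed Ordering Sets and Cones in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a variable ordering structure on $\mathbb R^n$ can be replaced, after a continuous change of criteria, by a fixed and possibly nonconvex ordering set or cone, so that the nondominated solutions of every problem become exactly the Pareto efficient ones. We show that $3n-1$ criteria always suffice for a set and $3n$ for a cone. If the domination sets lie in a common closed pointed convex cone, then $2n$ and $2n+1$ suffice. For $n\ge3$, a generic smooth field of such cones needs exactly the last two numbers, provided that the change of criteria is smooth on some open set. The first two numbers are optimal for $n=2^k+1$ and $n=2^k$ ($k\ge1$), respectively, and within $6\log_2n$ of optimal for $n\ge100$. This is shown by smooth fields of circular cones for semialgebraic changes of criteria, and by irregular fields for arbitrary continuous ones.

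**Keywords** Vector and set optimization · Variable ordering structures · Nondominated solutions · Nonconvex ordering sets · Number of criteria

**Mathematics Subject Classification (2010)** 90C29 · 49J53 · 55R40 · 58A20

## 1 Introduction

Variable ordering structures were introduced by Yu [20] to describe preferences that depend on the outcome at hand. They are usually presented as a generalization of vector optimization, where one fixed cone orders the image space. Bao [1] constructed extremal systems for structures whose values need be neither convex nor conic, following the use of general fixed ordering sets in [2, 18]. Once such fixed sets are admitted, it is natural to ask whether variable structures are more general at all. We show that they are not if the number of criteria may grow, and we study how much it must grow.

An *ordering structure* is a mapping $\mathbf D:\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in\mathbf D(z)$ for all $z$. We write $a\le_{\mathbf D}b$ if $b-a\in\mathbf D(a)$. A point $\bar z\in\Xi$ is *nondominated* in $\Xi$ if no $z\in\Xi\setminus\{\bar z\}$ satisfies $z\le_{\mathbf D}\bar z$. For $F:X\rightrightarrows\mathbb R^n$ and $\Omega\subset X$, consider the problem

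$$\text{nondominate}\quad F(x)\quad\text{subject to}\quad x\in\Omega\quad\text{with respect to}\quad\mathbf D.\tag{P}$$

Its solutions are the pairs $(\bar x,\bar z)\in\operatorname{gph}F$ such that $\bar x\in\Omega$ and $\bar z$ is nondominated in $F(\Omega)$. When $\mathbf D$ is a constant set $\Theta$, we speak of *Pareto efficiency* with respect to $\Theta$.

**Definition 1** (Constant models) A *constant model* of $\mathbf D$ with $N$ criteria consists of a continuous map $\Phi:\mathbb R^n\to\mathbb R^N$, called the *lift*, and a set $\Theta\subset\mathbb R^N$ containing the origin, such that

$$a\le_{\mathbf D}b\quad\Longleftrightarrow\quad\Phi(b)-\Phi(a)\in\Theta\setminus\{0\}\qquad\text{for all }a\ne b.\tag{1}$$

The model is *conic* if $\Theta$ is a cone, not necessarily convex.

Condition (1) says exactly that every problem (P) is equivalent to the vector problem with cost $\Phi\circ F$ and ordering set $\Theta$; see Proposition 1. We are not aware of earlier work on the existence or size of such models. The closest results that we know are the following.

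- Within the original image space, nondomination lies between Pareto efficiency for the intersection and for the union of the sets $\mathbf D(z)$; see [3, 9] for such comparisons. In general both inclusions are strict.
- The extremal system in [1, Proposition 3] lives in a space with a doubled image, but one of its sets depends on the solution being tested. A constant model must serve all solutions of all problems at once.
- In set optimization, vectorization schemes such as [10] approximate a set relation by multiobjective problems with more objectives.
- In topology, polynomial multiplication [15], $4$-regular maps [5, 6] and maps without parallel chords [7, 11] have been studied for their own sake. We borrow constructions and obstructions from these works.

Theorem 1 gives models with the following numbers of criteria. The lifts are explicit and independent of the particular structure, and $\Theta$ can be taken closed if $\operatorname{gph}\mathbf D$ is closed.

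| Ordering structure on $\mathbb R^n$ | Fixed set | Fixed cone |
|---|---|---|
| arbitrary | $3n-1$ | $3n$ |
| values in a common closed pointed convex cone | $2n$ | $2n+1$ |

The harder question is whether a lift *tailored to the given structure* can do better. The topological results do not settle it, since two equal chords of $\Phi$ are harmless when $\mathbf D$ treats the two pairs alike. Theorem 2 shows that, for $n\ge3$, the second row is exact for a generic smooth field of convex cones, among all lifts that are smooth on some open set. Theorem 3 and Corollary 1 show that the first row is exact in the worst case for $n=2^k+1$ (sets) and $n=2^k$ (cones), $k\ge1$, and exact up to $O(\log n)$ in general. There the witnesses are smooth when the lifts are semialgebraic, and irregular when the lifts are merely continuous.

Section 2 collects the tools. Section 3 constructs the models, and Section 4 proves the lower bounds.

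Throughout, norms are Euclidean and "smooth" means $C^\infty$. A function is *flat* at a point if it vanishes there with all its derivatives. We identify $\mathbb R^m$ with the real polynomials in $T$ of degree less than $m$. Given a lift $\Phi$, we write
$$\delta(a,b):=\Phi(b)-\Phi(a).$$

## 2 Basic Tools of Topology and Analysis

Cohomology has coefficients in $\mathbb Z/2$; see [16] for characteristic classes. Let $\xi$ be the canonical line bundle over $\mathbb{RP}^{n-1}$, and recall that $T\mathbb{RP}^{n-1}\oplus\mathbb R\cong n\xi$. Let $E$ be a bundle of rank $r$ over $\mathbb{RP}^{n-1}$ whose sphere bundle admits a continuous map to $\mathbb R^N\setminus\{0\}$ that is odd on each fiber. Then the following hold.

**(F1)** The dual Stiefel–Whitney classes $\bar w_j(E)$ vanish for $j>N-r$. Indeed, the tautological class $\tau$ of the projective bundle of $E$ satisfies $\tau^N=0$, and integrating $\tau^{r-1+j}$ along the fibers gives $\bar w_j(E)$.

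**(F2)** If $n-1\le2(N-r)-2$, then $E$ is isomorphic to a subbundle of the trivial bundle of rank $N$ (Haefliger and Hirsch [13]).

We also use the following facts.

**(F3)** A closed $m$-manifold with a stable normal bundle of rank $j\ge1$ immerses in $\mathbb R^{m+j}$ (Hirsch [14]). If $\beta(m)$ is the number of ones in the binary expansion of $m$, then $\mathbb{RP}^{2(m+\beta(m)-1)}$ does not immerse in $\mathbb R^{4m-2\beta(m)}$ (Davis [8]).

**(F4)** Semialgebraic sets are finite unions of smooth manifolds, and semialgebraic maps do not raise dimension. Semialgebraic multifunctions with nonempty values have semialgebraic selections, and bounded semialgebraic curves have limits at infinity [4].

**(F5)** Let $M$ be a manifold and $S$ a submanifold of the jet space $J^r(M,\mathbb R)$ of codimension greater than $\dim M$. Then the smooth functions whose $r$-jets miss $S$ form a residual set in the Whitney $C^\infty$ topology (Thom; see [12]).

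**Definition 2** (Coincidences and test sets) A *coincidence* of an injective map $\Phi$ is a quadruple $(a,b,a',b')$ with $a\ne b$, $a'\ne b'$, $(a,b)\ne(a',b')$ and $\delta(a,b)=\delta(a',b')$. For a *conic coincidence*, $\delta(a,b)$ need only be a positive multiple of $\delta(a',b')$.

A *(conic) test set* for $(n,N)$ is a compact semialgebraic set $Y\subset(\mathbb R^n)^4$ that contains a (conic) coincidence of every continuous injective $\Phi:\mathbb R^n\to\mathbb R^N$, and on which $a+b+a'+b'=0$ and $(a,b)\ne(a',b')$.

Composing $\Phi$ with an affine map shows that each set $r(Y+p)$ also contains a (conic) coincidence. Here $r>0$, and $p\in\mathbb R^n$ is added to all four points.

The next lemma uses standard techniques. Parts (b) and (c) parallel the bounds for symmetric bilinear maps in [19], and the parallel chords in (d) are known from [7, 11]. We give proofs because we need the compact sets $Y$.

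**Lemma 1** (Existence of test sets) *Let $n\ge2$. A test set for $(n,N)$ exists in each of the following cases:*

(a) $N=2n-1$;

(b) $n\ge100$ *and* $N=\lfloor3n-6\log_2n\rfloor$;

(c) $n=2^k+1$ *with* $k\ge1$, *and* $N=3n-2$.

*A conic test set exists if*

(d) $n=2^k$ *with* $k\ge1$, *and* $N=3n-1$.

*Proof* Let $\Phi$ be continuous and injective. For $u\in S^{n-1}$ and $(x,y)\in\mathbb R^{2n}$ with $\|(x,y)\|\le1/2$, consider the pairs
$$e=(-u+y,\;u+x),\qquad e'=(-u-y,\;u-x).$$
Changing the sign of $(x,y)$ exchanges $e$ and $e'$. Replacing $(u,x,y)$ by $(-u,-y,-x)$ exchanges them and reverses both.

(a) Let $Y$ consist of the quadruples $(e,e')$ with $\|(x,y)\|=1/2$, and put $G=\delta(e)-\delta(e')$. For fixed $u$ this is an odd map on a $(2n-1)$-sphere, so it has a zero by the Borsuk–Ulam theorem.

(b) Take the same $Y$ and $G$, and suppose that $G$ has no zero. It is invariant under $(u,x,y)\mapsto(-u,-y,-x)$, so it defines a fiberwise odd map on the sphere bundle of $n\xi\oplus\mathbb R^n$. Put $L=\log_2n$. Since $n\ge12L+3$, (F2) applies and yields a stable normal bundle of rank $N-2n$. Hence $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{N-n-1}$. For $m=\lfloor(n+1)/2-L\rfloor$ we have $\beta(m)\le L$, and therefore
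$$2(m+\beta(m)-1)\le n-1,\qquad4m-2\beta(m)>2n-6L-2\ge N-n-2.$$
This contradicts (F3).

(c) For $f,g\in S^{n-1}$ and $\|w\|\le1$, put
$$\rho=1-\|w\|,\qquad p=\rho(f+g)/2,\qquad q=\rho(f-g)/2.$$
Let $Y$ consist of the quadruples $(a,b,a',b')=(-w+q,\,w+p,\,w-p,\,-w-q)$. The vectors $a-a'$ and $b-b'$ equal $\rho f\mp2w$, so they are not both zero. The same holds for $b-a$ and $b'-a'$, which equal $\rho g\pm2w$. By injectivity, every zero of
$$G(w,f,g)=\Phi(w+p)+\Phi(w-p)-\Phi(-w+q)-\Phi(-w-q)$$
therefore gives a coincidence.

Put $m=n-1$, and let $\mathcal X$ be the space of unordered pairs of points of $\mathbb{RP}^m$. Multiplication of polynomials defines $\mu:\mathcal X\to\mathbb{RP}^{2m}$. Let $\lambda$ be the pullback of the canonical line bundle under $\mu$.

Off its diagonal, which has codimension $m\ge2$, the polyhedron $\mathcal X$ is a $2m$-manifold. It thus has a fundamental class modulo $2$. A polynomial with $2m$ distinct real roots has $\frac12\binom{2m}m$ preimages, and $\mu$ is a local homeomorphism near each of them. This number is odd because $m$ is a power of $2$. Hence $w_1(\lambda)^{2m}\ne0$.

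The map $G$ is unchanged if $f,g$ are exchanged or both negated, and $G(-w,f,-g)=-G(w,f,g)$. So $G$ is a section of $N\lambda$ over the disc bundle of $n\lambda$. On the boundary it is given by the odd map $w\mapsto2(\Phi(w)-\Phi(-w))$ from $S^{n-1}$ to $\mathbb R^N\setminus\{0\}$. Since $N>n$, this map is homotopic through such odd maps to $w\mapsto(w,0)$. The relative Euler class of $G$ is therefore the Thom class of $n\lambda$ times $w_1(\lambda)^{N-n}=w_1(\lambda)^{2m}$. It is nonzero, so $G$ has a zero.

(d) Put $\theta=\delta/\|\delta\|$. On the boundary of the cylinder $\{\|(x,y)\|\le1/2,\ |t|\le1\}$, define
$$G(u,x,y,t)=(1-|t|)\big(\theta(e)-\theta(e')\big)+t\big(\theta(e)+\theta(e')\big).$$
This map is odd in $(x,y,t)$ and invariant under $(u,x,y,t)\mapsto(-u,-y,-x,-t)$. It thus defines a fiberwise odd map on the sphere bundle of $E=(n+1)\xi\oplus\mathbb R^n$. As $n$ is a power of $2$, we have $\bar w(E)=(1+w_1(\xi))^{-1}$, and so $\bar w_{n-1}(E)\ne0$. By (F1), $G$ has a zero.

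The two summands of $G$ are orthogonal. At a zero, therefore, either $\|(x,y)\|=1/2$ and $\theta(e)=\theta(e')$, or else $\theta(e)=-\theta(e')$. Let $Y$ consist of the quadruples $(e,e')$ with $\|(x,y)\|=1/2$, together with all quadruples formed by $e$ and the reverse of $e'$. □

**Lemma 2** (Flat functions of two points) *Let $V$ be a finite-dimensional space of smooth functions on an open set $O\subset\mathbb R^n$. There is an open dense set $O_V\subset O$ with the following property. If a finite sum $\sum_if_i(a)g_i(b)$ with $f_i,g_i\in V$ is flat at a point of $O_V\times O_V$, then it vanishes near that point.*

*Proof* Let $K_z\subset V$ consist of the functions flat at $z$. It is defined by the linear conditions $\partial^\alpha f(z)=0$, whose rank is bounded and lower semicontinuous in $z$. The rank is thus locally constant on an open dense set $O_V$, over which the spaces $K_z$ form a smooth bundle.

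Let $z\mapsto f_z$ be a smooth local section of this bundle. Differentiating the identities $(\partial^\alpha f_z)(z)=0$ shows that the derivatives of the section also lie in $K_z$. Hence $K_z$ is locally constant on $O_V$, and its elements vanish near $z$. Finally, the elements of $V\otimes V$ that are flat at $(a,b)$ form the subspace $K_a\otimes V+V\otimes K_b$. □

## 3 Constant Models in Multiobjective Nondomination Problems

We first check that Definition 1 expresses the intended reduction.

**Proposition 1** (Nondomination versus efficiency)

(i) *Condition (1) holds if and only if, for all $\Xi\subset\mathbb R^n$ and $\bar z\in\Xi$, the point $\bar z$ is nondominated in $\Xi$ exactly when $\Phi(\bar z)$ is Pareto efficient in $\Phi(\Xi)$ with respect to $\Theta$. In particular, under (1), a feasible pair $(\bar x,\bar z)$ solves* (P) *if and only if $(\bar x,\Phi(\bar z))$ is Pareto efficient for $\Phi\circ F$ on $\Omega$.*

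(ii) *If all $\mathbf D(z)$ are nonzero closed pointed convex cones, then the lift of every constant model is injective.*

*Proof* In (i), condition (1) gives the stated equivalence directly. For the converse, take $\Xi=\{a,b\}$ and $\bar z=b$.

For (ii), let $\Phi(a)=\Phi(a')$. By (1), the sets $a+\mathbf D(a)$ and $a'+\mathbf D(a')$ agree outside $\{a,a'\}$. Being closed and without isolated points, they are equal. Their unique extreme points $a$ and $a'$ then coincide. □

Recall from [1] that a set $\Xi$ is *asymptotically closed* at $\bar z$ if $\operatorname{cl}\Xi+c^j\subset\Xi\setminus\{\bar z\}$ for some sequence $c^j\to0$.

*Example 1* The structure in [1, Example 1] is $\mathbf D(z)=\{d\in\mathbb R\mid zd\ge0\}$. Its graph is not asymptotically closed at the origin. For the cost $x^3$, the nondominated solution $\bar x=0$ is not extremal for the set system of [1].

Since $b^2-a^2=(b-a)^2+2a(b-a)$, this structure has the constant model
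$$\Phi(z)=(z,z^2),\qquad\Theta=\{(y_1,y_2)\mid y_2\ge y_1^2\}.$$
Here $\Theta$ is closed, convex and asymptotically closed at the origin. The lifted image $\{(x^3,x^6)\}$ misses $-\Theta-(0,1/j)$ for every $j\in\mathbb N$. One additional criterion thus restores extremality.

**Theorem 1** (Existence of constant models) *Let $\mathbf D$ be any ordering structure on $\mathbb R^n$.*

(i) *It has a constant model with a quadratic lift and $3n-1$ criteria, or $3n-2$ criteria if $n$ is even.*

(ii) *It has a conic model with a smooth semialgebraic lift and $3n$ criteria.*

(iii) *Suppose that all $\mathbf D(z)$ lie in one closed pointed convex cone $C$. Then $\mathbf D$ has a constant model with $2n$ criteria and a conic model with $2n+1$ criteria, both with polynomial lifts.*

*The lifts depend only on $n$ and, in* (iii), *on $C$. If $\operatorname{gph}\mathbf D$ is closed, then $\Theta$ can be taken closed.*

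*Proof* Let $R=\{(a,b)\mid a\le_{\mathbf D}b\}$. Put $\Theta=\delta(R)$, or let $\Theta$ be the cone generated by $\delta(R)$ in the conic cases. Our lifts will be injective. It suffices to prove that

$$(a^j,b^j)\in R,\quad a\ne b,\quad\lambda_j\,\delta(a^j,b^j)\to\delta(a,b)\quad\Longrightarrow\quad(a^j,b^j)\to(a,b),\tag{2}$$

where $\lambda_j>0$ is arbitrary in the conic cases and $\lambda_j=1$ otherwise. Indeed, (2) for constant sequences gives (1). If $R$ is closed, (2) also gives (1) for $\operatorname{cl}\Theta$.

Write $d=b-a$ and $c=(a+b)/2$. Polynomial multiplication has no zero divisors. By compactness, there is $\gamma>0$ such that $\|fg\|\ge\gamma\|f\|\|g\|$ for all polynomials of degree at most $n$.

(i) Let $\Phi(z)=(z,z^2)\in\mathbb R^n\times\mathbb R^{2n-1}$, where $z^2$ is the square of the polynomial $z$. Then $\delta(a,b)=(d,2dc)$. If $d^j\to d\ne0$ and $d^jc^j\to dc$, then $d^j(c^j-c)\to0$, and so $c^j\to c$. For even $n$, use complex polynomials of degree less than $n/2$. Their squares have $2n-2$ real coordinates.

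(ii) Put $\varepsilon=\gamma/8$. On the ball $\|z\|<\varepsilon$, define
$$\Psi(z)=\big(z,\ z^2+\|z\|^2\,T^nz\big)\in\mathbb R^n\times\mathbb R^{2n}.$$
For $a\ne b$ in this ball, let $u=d/\|d\|$ and $\sigma=\|c\|^2+\|d\|^2/4$. Since $\|b\|^2b-\|a\|^2a=\sigma d+2\langle c,d\rangle c$, we have
$$\frac{\Psi(b)-\Psi(a)}{\|d\|}=\big(u,H_u(c,\sigma)\big),\qquad H_u(c,\sigma)=u\,(2c+\sigma T^n)+2\langle c,u\rangle\,T^nc.$$
The first summand of $H_u$ is linear in $(c,\sigma)$ and has norm at least $\gamma\|(c,\sigma)\|$. The second is $4\varepsilon$-Lipschitz for $\|c\|\le\varepsilon$. Hence

$$\|H_u(c,\sigma)-H_u(c',\sigma')\|\ge\tfrac\gamma2\,\|(c-c',\sigma-\sigma')\|.\tag{3}$$

Suppose that positive multiples of $\Psi(b^j)-\Psi(a^j)$ converge to $\Psi(b)-\Psi(a)$. Dividing by the norm of the first block gives $u^j\to u$ and $H_{u^j}(c^j,\sigma^j)\to H_u(c,\sigma)$. Also $H_{u^j}(c,\sigma)\to H_u(c,\sigma)$, so (3) yields $(c^j,\sigma^j)\to(c,\sigma)$. Then $\|d^j\|\to\|d\|$, and thus $(a^j,b^j)\to(a,b)$.

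Now (2) holds for $\Phi(z)=\Psi\big(\varepsilon z/\sqrt{1+\|z\|^2}\big)$, because the inner map is a homeomorphism of $\mathbb R^n$ onto the ball.

(iii) Choose linear coordinates in which $d_n>0$ on $C\setminus\{0\}$. For $\Phi(z)=(z,z_nz)$ we have
$$\delta(a,b)=(d,\ d_nc+c_nd).$$
In the situation of (2), $d$ lies in $C\setminus\{0\}$, so $d_n>0$. The last coordinate $2d_nc_n$ then determines $c_n$, and the second block determines $c$, both continuously.

In the conic case, append the criterion $z_n^3$. Again $d_n>0$ in (2), and
$$\frac{\delta(a,b)}{d_n}=\Big(\frac d{d_n},\ c+c_n\frac d{d_n},\ 3c_n^2+\frac{d_n^2}4\Big).$$
This vector determines $d/d_n$, $c$ and $d_n$ continuously, which gives (2). □

*Remark 1* (Utilities, convexity and multipliers)

(a) Suppose that $\mathbf D$ has a continuous utility $U$, meaning that $U(a)<U(b)$ whenever $a\le_{\mathbf D}b$ and $a\ne b$. Then $2n+2$ criteria suffice. Indeed, for $\Phi=(z,U,U^2,Uz)$ and $U(a)<U(b)$, the vector $\delta(a,b)$ determines $b-a$, $U(a)$, $U(b)$, and then $a$.

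(b) Convex cones $\Theta$ cannot be expected in general. With an injective lift, they force $\le_{\mathbf D}$ to be transitive.

(c) Appending a zero criterion turns a closed $\Theta$ into the set $\Theta\times\mathbb R_+$, which is asymptotically closed at the origin. The resulting multiplier $(0,1)$ carries no information. The reduction therefore does not replace the necessary conditions of [1, 3].

## 4 The Number of Criteria in Constant Models

We begin with smooth structures of the most regular kind. Let $n\ge3$. For a smooth function $h:\mathbb R^n\times S^{n-2}\to(1,2)$, put
$$\mathbf D_h(z)=\{t(s\omega,1)\mid t\ge0,\ \omega\in S^{n-2},\ 0\le s\le h(z,\omega)\}.$$
Let $\mathcal H$ consist of those $h$ for which every hypersurface $\{h(z,\omega)\omega\mid\omega\in S^{n-2}\}$ has positive definite second fundamental form. This is a nonempty open set in the Whitney topology, so its residual subsets are dense.

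For $h\in\mathcal H$, the sets $\mathbf D_h(z)$ are closed pointed convex cones that lie between two fixed solid circular cones. The graph of $\mathbf D_h$ is closed. Shifts along the common axis show that it is asymptotically closed at every $(z,0)$. These structures thus belong to the classes studied in [1, 3].

The proof below ends in a count of Taylor coefficients. This idea goes back to Hilbert and Ostrowski [17] in the theory of superpositions of functions.

**Theorem 2** (Exact number of criteria for generic smooth structures) *Let $n\ge3$. For all $h$ in a residual subset of $\mathcal H$, the following holds. Among lifts that are smooth on some nonempty open set, the least number of criteria in a constant model of $\mathbf D_h$ is $2n$, and the least number in a conic model is $2n+1$.*

*Proof* The upper bounds follow from Theorem 1(iii).

Put $q=2n-2$. Two stereographic charts of $S^{n-2}$ give coordinates $x_1,\dots,x_q$ for the points $x=(a,\omega)$. The formula
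$$b=a+t(s\omega,1),\qquad s,t>0,$$
makes $(x,s,t)$ local coordinates for pairs $(a,b)$, and $a,b$ are rational functions of them. In these coordinates, $a\le_{\mathbf D_h}b$ means $s\le h(x)$. The boundary of this relation is the hypersurface $\Sigma=\{s=h(x)\}$.

Call $h$ *special* if, on some nonempty open subset of a chart, it satisfies an equation

$$\partial_ih=Q\big(x,\,h,\,t_0,\,(\partial_jh)_{j\ne i},\,j^l\Phi(a),\,j^l\Phi(b)\big).\tag{4}$$

Here $t_0>0$, and $(a,b)$ is the pair with coordinates $(x,h(x),t_0)$. The map $\Phi$ is any smooth map from an open set into some $\mathbb R^N$, and $j^l\Phi$ lists its derivatives of order at most $l$. The function $Q$ is rational with rational coefficients, and its denominator does not vanish at the arguments in (4).

*Step 1: The nonspecial functions form a residual set.* There are countably many choices of the chart, $i$, $l$, $N$ and $Q$. Fix one, and let (4) hold near $x_0$.

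Differentiate (4) and use induction on the number of differentiations in $x_i$. This expresses all derivatives of $h$ at $x_0$ of order at most $r$ as fixed rational functions of the following data:

- $x_0$ and $t_0$;
- the derivatives of $h$ at $x_0$ of order at most $r$ that do not involve $x_i$;
- the derivatives of $\Phi$ of order at most $r+l$ at two points.

Hence the $r$-jet of $h$ at $x_0$ lies in a fixed semialgebraic set of dimension at most
$$q+1+\binom{r+q-1}{q-1}+2N\binom{r+l+n}n.$$
The jet space has dimension $q+\binom{r+q}q$. Since $q>n$, the codimension exceeds $q$ for large $r$. The claim follows from (F4) and (F5).

For the rest of the proof, let $h\in\mathcal H$ be nonspecial. Suppose that $(\Phi,\Theta)$ is a model of $\mathbf D_h$ with $N\le2n-1$, or a conic model with $N\le2n$, and that $\Phi$ is smooth on a nonempty open set $O$. By Proposition 1(ii), $\Phi$ is injective.

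*Step 2: Identities on $\Sigma$ extend off $\Sigma$.* Let $\mathcal A$ be the ring of functions on $O\times O$ that are polynomials, with rational coefficients, in the components of
$$a,\quad b,\quad\Phi(a),\quad\Phi(b),\quad\nabla\Phi(a),\quad\nabla\Phi(b).$$
For each $m$, apply Lemma 2 to the polynomials of degree at most $m$ in $z,\Phi(z),\nabla\Phi(z)$. We obtain a residual set $O^*\subset O$ such that an element of $\mathcal A$ that is flat at a point of $O^*\times O^*$ vanishes near that point.

Choose a nonempty open subset $\Sigma_0$ of $\Sigma\cap(O\times O)$ on which both projections $(a,b)\mapsto a$ and $(a,b)\mapsto b$ are submersions. This is possible because $\partial b/\partial a=I+O(t)$ on $\Sigma$. Then $\Sigma^*=\Sigma_0\cap(O^*\times O^*)$ is residual, and hence dense, in $\Sigma_0$. We claim the following.

**(V)** *If $f\in\mathcal A$ vanishes on $\Sigma$ near a point $p\in\Sigma^*$, then $f$ vanishes on a full neighborhood of $p$.*

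Let $g=\partial_s^mf$ vanish on a neighborhood $\Sigma'$ of $p$ in $\Sigma$. Differentiating $g(x,h(x),t)=0$ gives
$$\partial_{x_1}g+\partial_sg\,\partial_1h=0\quad\text{on }\Sigma'.$$
If $\partial_sg\ne0$ at some point of $\Sigma'$, this is an equation of the form (4), which is excluded. By induction, every $\partial_s^mf$ vanishes on $\Sigma'$. So $f$ is flat at $p$, and (V) follows.

*Step 3: The fibers of the chord map.* Put $\Gamma=\delta$ in the nonconic case and $\Gamma=\delta/\|\delta\|$ in the conic case. In both cases $\Gamma$ has rank at most $2n-1$. By (1), the relation $s\le h(x)$ is a union of fibers of $\Gamma$.

In the coordinates $(a,b)$, the kernel of $d\Gamma$ is the kernel of a matrix $J$ with entries in $\mathcal A$. We take $J=d\delta$ in the nonconic case, and the matrix with rows $\delta_i\,d\delta_j-\delta_j\,d\delta_i$ in the conic case.

Let $k$ be the largest rank of $J$ on $\Sigma_0$. It is attained on an open subset of $\Sigma_0$, and hence at some $p\in\Sigma^*$. By (V), the minors of order $k+1$ vanish near $p$. So $\Gamma$ has constant rank $k\le2n-1$ near $p$.

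In a chart given by the constant rank theorem, the relation is a union of parallel slices, and so is its boundary $\Sigma$. Therefore $\ker J$ is tangent to $\Sigma$ near $p$.

By Cramer's rule, $\ker J$ is spanned near $p$ by finitely many vector fields $W=(W_a,W_b)$ with components in $\mathcal A$. In the coordinates $(x,s,t)$, tangency reads
$$W_s=\sum_{j=1}^qW_{x_j}\,\partial_jh\quad\text{on }\Sigma.$$
If some $W_{x_i}$ were nonzero at a point of $\Sigma$ near $p$, solving for $\partial_ih$ would give (4). Thus all $W_{x_j}$ vanish there, and then so does $W_s$. This means that $W$ is a multiple of $\partial_t$, that is,
$$W_a=0,\qquad W_b\wedge(b-a)=0.$$
These equations belong to $\mathcal A$, so by (V) they hold on a full neighborhood of $p$. On that neighborhood we conclude that

$$\ker d\Gamma=\mathbb R\,\partial_t\qquad\text{and}\qquad k=2n-1.\tag{5}$$

*Step 4: The contradiction.* We have $\partial_t\delta=\nabla\Phi(b)(b-a)/t$. Since $\Phi$ is not constant on any segment, this vector is nonzero on some product $O_1\times O_2$ of open balls inside the neighborhood. In the nonconic case this contradicts (5).

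In the conic case, (5) says that $\partial_t\delta$ is parallel to $\delta$. Hence
$$\Phi(O_1)\subset\Phi(b)+\operatorname{im}\nabla\Phi(b)\qquad\text{for every }b\in O_2.$$
By injectivity and invariance of domain, the affine hull $A$ of $\Phi(O_1)$ has dimension at least $n$. So $A$ equals each of the affine spaces on the right. In particular, $\dim A=n$ and $\Phi(O_2)\subset A$. Then $\delta$ maps $O_1\times O_2$ into an $n$-dimensional subspace. This gives $k\le n-1$, contrary to (5). □

Theorem 2 covers all piecewise smooth lifts, and in particular all semialgebraic ones.

We now turn to structures whose values do not lie in a common pointed cone. For $\|v\|=2$, let
$$K(v)=\{d\in\mathbb R^n\mid\langle v,d\rangle\ge\|d\|\}.$$
A *field of circular cones* is a structure of the form $\mathbf D(z)=K(v(z))$. We call it smooth if $v$ is smooth.

**Theorem 3** (Lower bounds for fields of circular cones) *Let $n\ge2$, and suppose that there is a test set for $(n,N)$.*

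(i) *Some smooth field of circular cones has no constant model with a semialgebraic lift and at most $N$ criteria.*

(ii) *Some field of circular cones, with no regularity asserted, has no constant model at all with at most $N$ criteria.*

*If there is a conic test set for $(n,N)$, the same assertions hold for conic models.*

*Proof* We treat both versions together, reading "conic" throughout for the second. By appending zero criteria, we may assume that a model has exactly $N$ criteria. Its lift is injective by Proposition 1(ii). Every coincidence of the lift satisfies

$$a\le_{\mathbf D}b\quad\Longleftrightarrow\quad a'\le_{\mathbf D}b'.\tag{6}$$

Exchanging the two pairs, or reversing both, turns a coincidence into a coincidence.

(i) Translate and dilate the test set to obtain a set $Y'$ in which all four points of every quadruple lie in the shell $S=\{1/2\le\|z\|\le1\}$. By compactness, there is $\varepsilon\in(0,1/8)$ such that
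$$\max\{\|a-a'\|,\|b-b'\|\}>3\varepsilon\quad\text{on }Y'.$$

Choose a sequence $(z^j,v^j)$, $j\ge1$, in $S\times\{\|v\|=2\}$ that has every point of this product as a cluster point. Put $r_j=10^j$, and let $B_j$ be the closed ball with center $r_jz^j$ and radius $2\varepsilon r_j$. The balls $B_j$ are pairwise disjoint, and $r_jS$ misses $B_i$ for $i\ne j$.

Fix $v^0$ with $\|v^0\|=2$. Since the sphere is connected, there is a smooth field $v$ that equals $v^0$ outside all $B_j$ and equals $v^j$ on the ball concentric with $B_j$ of half the radius.

Suppose that this field has a model with a semialgebraic lift. By (F4), there is a semialgebraic curve $r\mapsto(a_r,b_r,a_r',b_r')\in Y'$ such that $(ra_r,rb_r,ra_r',rb_r')$ is a coincidence for every $r>0$. As $r\to\infty$, the curve has a limit $(a_\infty,b_\infty,a'_\infty,b'_\infty)\in Y'$. Reversing both pairs if necessary, we may assume that $\|a_\infty-a'_\infty\|>3\varepsilon$. The unit vectors $(b_r-a_r)/\|b_r-a_r\|$ also have a limit $u$.

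For each sign, take a subsequence along which $(z^j,v^j)\to(a_\infty,\pm2u)$. For large $j$ in it and $r=r_j$, we have
$$v(ra_r)=v^j,\qquad v(ra_r')=v^0.$$
The left side of (6) is then true for the plus sign and false for the minus sign. The right side reads $b_r'-a_r'\in K(v^0)$. This condition is semialgebraic in $r$, so its truth value is constant for large $r$. This contradicts (6).

(ii) Enumerate the continuous injective maps $\mathbb R^n\to\mathbb R^N$ as $\Phi_\alpha$, $\alpha<\mathfrak c$, where $\mathfrak c$ is the initial ordinal of the continuum. We define $v$ by transfinite recursion, assigning at most two values at each stage.

At stage $\alpha$, fewer than $\mathfrak c$ points have received a value. The map $\Phi_\alpha$ has a coincidence in every translate $Y+p$ of the test set. These coincidences are distinct, since their four points sum to $4p$. One of them therefore contains a point without a value. By the symmetries noted above, we may assume that this point is $a$.

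We may also assume that $a'\ne a$. In the nonconic case this follows from injectivity. In the conic case, $a'=a$ implies that $\delta(b,b')$ is a nonzero multiple of $\delta(a,b)$, and we replace $(a',b')$ by $(b,b')$ or $(b',b)$.

Assign $v(a')$ arbitrarily if it has no value yet. Then put $v(a)=\pm2(b-a)/\|b-a\|$, choosing the sign so that (6) fails. After the recursion, extend $v$ arbitrarily. No $\Phi_\alpha$ is the lift of a model of the resulting field. □

Let $\nu(n)$ be the least $N$ such that every ordering structure on $\mathbb R^n$ has a constant model with $N$ criteria. Define $\nu_c(n)$ in the same way for conic models.

**Corollary 1** (Worst-case number of criteria) *We have $\nu(2)=4$ and, for all $k\ge1$,*
$$\nu(n)=3n-1\quad\text{if }n=2^k+1,\qquad\qquad\nu_c(n)=3n\quad\text{if }n=2^k.$$
*For all $n\ge100$,*
$$3n-6\log_2n<\nu(n)\le\nu_c(n)\le3n.$$
*These statements remain true if only smooth fields of circular cones and only semialgebraic lifts are considered.*

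*Proof* Combine Theorem 1, Lemma 1 and Theorem 3. □

For instance, in the worst case a bicriteria problem needs four criteria to be ordered by a fixed set, and six to be ordered by a fixed cone. A problem with three criteria needs eight to be ordered by a fixed set.

The lower bounds above assume some regularity of the lift whenever the structure is smooth. We do not know whether this is necessary. In particular, does Theorem 2 hold for all continuous lifts, and can the field in Theorem 3(ii) be chosen with a closed graph? The Kolmogorov–Arnold superposition theorem shows that counts of Taylor coefficients can be misleading for continuous maps, so the answers may be negative.
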